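# Overfitting Inference When Every Instrument Is Invalid

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factor instrumental variables (IV) model, having more instruments than observations is compatible with oracle inference. This paper identifies a setting in which it is necessary. We keep the exogeneity of the latent factors and drop the exclusion restriction for the observed instruments, whose idiosyncratic components may be correlated with both the structural and the first-stage error. We characterize the sharp identified set. We then determine the minimax rate for the structural parameter, up to constants, for every number of instruments, every degree of invalidity and every polynomially growing factor strength. With $p$ instruments, $n$ observations, strong factors and unrestricted invalidity, the oracle factor IV estimator can be matched if and only if $p/n\to\infty$. Invalidity does not move the boundary of consistent estimation, which lies far below the strength at which the factors become detectable from the instruments. Between these two boundaries, the rate can change form at each of $p=n^2,n^{3/2},n^{4/3},\dots$. A first stage that runs a few power iterations on separate folds attains the rate. The lower bound rests on a reduction of the factor model to independent $2\times2$ Wishart matrices.

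## 1 Introduction

The exclusion restriction is the weak point of most IV designs, and it becomes harder to defend as instruments are added. A researcher may argue convincingly that one instrument is unrelated to the structural error. Few would make that claim for each of several thousand macroeconomic series, industry shares or interactions.

Existing remedies replace the exclusion restriction with an assumption on its violations. One may assume that a majority or plurality of the instruments is valid (Kang et al. (2016); Guo et al. (2018)), that the direct effects are orthogonal to the first-stage coefficients (Kolesár et al. (2015)), or that the violations lie in a set chosen by the researcher (Conley et al. (2012); Armstrong and Kolesár (2021)). Bai and Ng (2010) instead place exogeneity on latent factors that drive the instruments. They show that principal component analysis (PCA) then tolerates invalid instruments, provided that the factors are strong and the violations are absolutely summable.

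Lee (2026) recently studied the factor IV model with more instruments than observations. With valid instruments, a sample-split ridgeless first stage attains the variance of an oracle that observes the factors when $p/n\to\infty$. That paper asks why an applied economist should want such a model. Efficiency is only a partial answer, because valid instruments deliver the oracle variance with $p$ far below $n$ as well.

This paper gives a different answer: overparameterization can substitute for the exclusion restriction. A single structural error cannot be strongly correlated with each of many weakly dependent idiosyncratic components. Total invalidity is therefore bounded automatically, while the factor signal grows with $p$. We determine how far this observation can be taken.

Our first contribution is the sharp identified set. It is given by one quadratic inequality, and the factor structure contains no further information about the parameter.

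Our main contribution is the minimax rate. Let $\psi$ be the factor strength. Let $s$ bound the norm of the covariance between the instruments and the structural error, and let $a\le s$ bound the part of that covariance along the leading principal components. The minimax error is of order

$$
\min\left\{1,\ \frac1{\sqrt n}+\frac{a}{\sqrt\psi}+\min_{k\ge1}\frac{s+\sqrt{(p/n)^k/n}}{\psi^{k}}\right\}.
$$

This formula has three consequences.

1. If invalidity is unrestricted, root-$n$ estimation requires $\psi$ to be at least of order $n$. For standardized instruments, $p$ must then be at least of order $n$.
2. Consistent estimation is possible exactly when $\psi\gg\sqrt p/n$, whether or not the instruments are valid. Detecting the factors from the instruments requires the much larger strength $\sqrt{p/n}$.
3. Between these two strengths, invalidity can be costly even if it is orthogonal to the principal components. The cost changes form at every $p=n^{1+1/k}$.

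We further construct an estimator that is asymptotically equivalent to the oracle when $p=o(n\psi^2)$ and $na^2=o(\psi)$. Neither order can be improved. The estimator allows heteroskedasticity and an unknown idiosyncratic covariance matrix, an extension that Lee (2026) leaves open. In comparison, the ridgeless estimator can be inconsistent when $p\asymp n$, and it can miss the root-$n$ rate whenever $p\ll n^{3/2}$.

Our methods are closely related to work on regression with unknown design covariance. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study explained variance through quadratic forms in powers of the covariance matrix. The estimation of these forms, the dimension thresholds for each power, and the idea of matching moments in a lower bound come from that literature. Lu (2026) obtains a minimax exponent for linear functionals when $p/n$ converges. These papers concern well-conditioned designs, whereas our lower bound must hide a diverging factor that is strongly correlated with an observed variable. We do this with the bidiagonalization of Golub and Kahan (1965), used for random matrices by Dumitriu and Edelman (2002) and Bloemendal and Virág (2016), starting it from the outcome and the treatment. Our first stage combines the block power method (Mitliagkas et al. (2013); Hardt and Price (2014)) with the Krylov directions of partial least squares (Helland (1988)).

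Section 2 presents the model and the estimators. Section 3 states the results, Section 4 discusses their use, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $x\asymp y$ if $x/y$ is bounded away from zero and infinity, and $x\ll y$ if $x/y\to0$.

## 2 The Model and Estimation

### 2.1 The Oracle Model

We observe i.i.d. mean-zero data $\{y_i,d_i,z_i\}_{i=1}^n$, with $z_i\in\mathbb R^p$, generated by

$$
y_i=d_i\alpha+\epsilon_{y,i},\qquad d_i=\rho'f_i+\epsilon_{d,i},\qquad z_i=\Lambda f_i+u_i. \tag{1}
$$

The latent factors have mean zero and satisfy

$$
E(f_if_i')=I,\qquad E(f_i\epsilon_{y,i})=E(f_i\epsilon_{d,i})=0,\qquad E(f_iu_i')=0. \tag{2}
$$

Write $\Sigma_u=E(u_iu_i')$, $\Sigma=\Lambda\Lambda'+\Sigma_u$, and

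$$
g=E(z_i\epsilon_{y,i}),\qquad h=E(z_i\epsilon_{d,i}),\qquad \pi=E(z_id_i)=\Lambda\rho+h .
$$

Lee (2026) assumes $g=h=0$. Here every coordinate of both vectors may be nonzero, and the two may be parallel, as when the instruments pick up an omitted confounder.

We omit exogenous controls. If $r<n$ controls enter linearly, and the factors and errors are Gaussian and independent of them, projecting on an orthonormal basis of the residual space gives (1) with $n-r$ observations.

### 2.2 The Working Model: A Moment Inequality

For any $b\in\mathbb R^p$ we have $b'g=E(b'u_i\,\epsilon_{y,i})$. The Cauchy–Schwarz inequality gives

$$
\|g\|^2\le\|\Sigma_u\|\,E(\epsilon_{y,i}^2). \tag{3}
$$

In an approximate factor model, the right side stays bounded as $p$ grows. The instrument $b'z_i$ has estimand $\alpha+b'g/b'\pi$, so its bias is controlled by $\|b\|/|b'\pi|$. Lee (2026) shows that the factors can be extracted with coefficients of norm $O(\psi^{-1/2})$ and relates this to weak instruments. By (3), the same fact gives robustness to invalid instruments.

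### 2.3 Issues with Prediction-Based First Stages

A first stage that predicts $d_i$ as well as possible loses this robustness. Let $v_1,v_2\in\mathbb R^p$ be orthonormal, let $f_i,e_{y,i},e_{d,i}$ and the coordinates of $u_i$ be independent standard normal variables, and set

$$
z_i=\sqrt\psi\,v_1f_i+u_i,\qquad d_i=f_i+v_2'u_i+e_{d,i},\qquad y_i=d_i\alpha+v_2'u_i+e_{y,i}. \tag{4}
$$

The best linear predictor has coefficient $\Sigma^{-1}\pi$ and uses the confounder $v_2'u_i$. Its IV estimand has bias $(1+\psi)/(1+2\psi)$, which tends to $1/2$ as the factor becomes stronger.

The leading population principal component avoids this bias, but it cannot be recovered from the instruments when $\psi\ll\sqrt{p/n}$. We instead aim at the coefficient $\Sigma^{k-1}\pi$. Each multiplication by $\Sigma$ enlarges the factor directions by a multiple of $\psi$ relative to the others. Each multiplication also adds sampling noise, so $k$ trades bias against variance.

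### 2.4 The Estimation

Let $J$ be an upper bound on the number of factors, let $\bar k$ be a fixed integer specified below, and put $K=\bar k+J+1$. For a bound $s$ on $\|g\|$, define

$$
r_k(\psi)=\psi^{-k}\left(s+\sqrt{(p/n)^k/n}\right).
$$

**Algorithm (Power-Iteration IV).**

Step 1: *Sample splitting.* Divide the sample into folds $I_1,\dots,I_K$ of size $N=n/K$, discarding any remainder. Compute

$$
b_1=\frac1N\sum_{i\in I_1}z_id_i,\qquad b_k=\frac1N\sum_{i\in I_k}z_iz_i'b_{k-1},\quad k=2,\dots,K-2 .
$$

Step 2: *The rate-optimal estimator.* Let

$$
\hat\alpha_k=\frac{\sum_{i\in I_K}b_k'z_iy_i}{\sum_{i\in I_K}b_k'z_id_i},\qquad \hat\psi=\Big|\frac1N\sum_{i\in I_K}b_1'z_id_i\Big| .
$$

Set $\tilde\alpha=\hat\alpha_{\hat k}$, where $\hat k$ minimizes $r_k(\hat\psi)$ over $1\le k\le\bar k$.

Step 3: *Combining the iterates.* With $k$ ranging over $\bar k,\dots,\bar k+J-1$, let $\hat\omega$ minimize

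$$
\sum_{i\in I_{K-1}}\Big\{\Big(d_i-\sum_k\omega_kb_k'z_i\Big)^2+\frac1{\log n}\sum_k(\omega_kb_k'z_i)^2\Big\}.
$$

Put $\hat\beta=\sum_k\hat\omega_kb_k$ and $\hat d_i=\hat\beta'z_i$ for $i\in I_K$.

Step 4: *Cross-fitting.* Repeat Steps 1 and 3 for each cyclic shift of the folds, so that every observation receives a fitted value. Define

$$
\hat\alpha=\frac{\sum_i\hat d_iy_i}{\sum_i\hat d_id_i},\qquad \hat V=\frac1n\sum_i\hat d_id_i,\qquad \hat\Omega=\frac1n\sum_i\hat d_i^2(y_i-d_i\hat\alpha)^2,
$$

and let $\bar\beta$ be the average of the $K$ vectors $\hat\beta$.

## 3 Theoretical results

We first show that (3) is all that the model says about $\alpha$.

**Theorem 1.** *Let $(y_i,d_i,z_i)$ have any mean-zero distribution with a positive definite covariance matrix. Suppose that exactly $J$ eigenvalues of $\Sigma$ exceed $\bar\sigma^2>0$, and that $\|\pi\|^2>\bar\sigma^2E(d_i^2)$. There exist factors such that (1)–(2) hold with $\alpha=\alpha_0$, $\rho\ne0$ and $\|\Sigma_u\|\le\bar\sigma^2$ if and only if*

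$$
\|E\{z_i(y_i-d_i\alpha_0)\}\|^2\le\bar\sigma^2\,E(y_i-d_i\alpha_0)^2. \tag{5}
$$

*Every such $\alpha_0$ can be generated with exactly $J$ factors.*

If the instruments happen to be valid, (5) is an interval around $\alpha$ with half-width approximately $\bar\sigma\{E(\epsilon_{y,i}^2)\}^{1/2}/\|\pi\|$ for large $\|\pi\|$. All its points generate the same distribution of the data, so no specification test can shorten it. The mechanism is related to the indeterminacy of factor scores in psychometrics (Steiger (1979)).

For the sampling theory, fix constants $M\ge4$, $J\ge1$ and $\upsilon>0$, and take $\bar k=\lfloor1/(2\upsilon)\rfloor+1$.

**Assumption 1.** *(Factors). Equations (1)–(2) hold with $1\le\dim(f_i)\le J$, and:*

*(i) the eigenvalues of $\Lambda'\Lambda$ lie in $[\psi/M,M\psi]$, where $\psi\ge n^\upsilon$;*

*(ii) $\|\Sigma_u\|\le M$, $E(d_i^2)\le M$, $E(\epsilon_{y,i}^2)\le M$ and $\|\rho\|\ge1/M$.*

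**Assumption 2.** *(Moments). Every linear combination $\zeta$ of the coordinates of $(f_i,u_i,\epsilon_{y,i},\epsilon_{d,i})$ satisfies $E\zeta^4\le M(E\zeta^2)^2$.*

The exponent $\upsilon$ may be arbitrarily small. Assumption 2 allows heteroskedasticity and does not require independent coordinates. Let $P$ be the projection on the $\dim(f_i)$ leading eigenvectors of $\Sigma$.

**Assumption 3.** *(Degree of invalidity). $\|g\|\le s$ and $\|Pg\|\le a$, where $0\le a\le s\le M$.*

By (3), Assumption 3 is vacuous when $a=s=M$. Valid instruments correspond to $s=0$. For intermediate cases, suppose that the diagonal entries of $P$ are $O(1/p)$. Then $q$ invalid instruments give $a=O(\sqrt{q/p})$, and the summability condition $\sum_j|g_j|=O(1)$ gives $a=O(p^{-1/2})$.

Let $\mathcal M_n$ be the set of models satisfying Assumptions 1 to 3, and define

$$
\mathcal R_n=\min\Big\{1,\ n^{-1/2}+a\psi^{-1/2}+\min_{1\le k\le\bar k}r_k(\psi)\Big\}.
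$$

**Theorem 2.** *There are positive constants $c,C,n_0$, depending only on $(M,J,\upsilon)$, such that for all $n\ge n_0$ and all $p,\psi,a,s$ as above,*

$$
c\,\mathcal R_n\ \le\ \inf_{\check\alpha}\sup_{\mathcal M_n}E\min\{1,|\check\alpha-\alpha|\}\ \le\ \sup_{\mathcal M_n}E\min\{1,|\tilde\alpha-\alpha|\}\ \le\ C\,\mathcal R_n .
$$

*The infimum is over all estimators. The lower bound holds already over the Gaussian members of $\mathcal M_n$.*

The estimator $\tilde\alpha$ uses neither $\psi$ nor $a$, and the two bounds match without logarithmic factors.

**Corollary 1.** *Consider any sequence of classes $\mathcal M_n$.*

*(i) A uniformly consistent estimator exists if and only if $p=o(n^2\psi^2)$.*

*(ii) The rate $n^{-1/2}$ is attainable if and only if $p=O(n\psi^2)$ and $na^2=O(\psi)$.*

*(iii) If $a=s=M$, then $\mathcal R_n\asymp\min\{1,\ n^{-1/2}+\psi^{-1/2}+\sqrt p/(n\psi)\}$.*

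*(iv) If $a=0$, $s=1$, $p\ge n\psi^2$ and $n^{1+1/(k+1)}<p\le n^{1+1/k}$ for an integer $k\ge1$, then*

$$
\mathcal R_n\asymp\min\Big\{\psi^{-k},\ n^{-1/2}\Big(\frac{p}{n\psi^2}\Big)^{(k+1)/2}\Big\}.
$$

For example, let $p=n^{1.6}$ and $\psi=n^{0.2}$. The minimax rate is $n^{-0.4}$ with valid instruments. It is $n^{-0.3}$ if only the leading principal components are known to be valid, and $n^{-0.1}$ if only the latent factors are. In this example, a Gaussian instrument matrix with random loadings is asymptotically indistinguishable from pure noise. This follows from Lemma A.3 with $\Phi^\pm=0$ and $\Gamma^-=0$; see Onatski et al. (2013) for the detection problem. Exogeneity of the factors is thus useful even when the instruments alone do not reveal that factors exist.

We next turn to inference. The oracle estimator, which is two-stage least squares with instruments $f_i$, has leading error term

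$$
\mathcal O_n=\frac1{n\|\rho\|^2}\sum_{i=1}^n\rho'f_i\,\epsilon_{y,i}.
$$

**Theorem 3.** *Suppose Assumptions 1 to 3 hold and $p=o(n\psi^2)$. Then*

$$
\hat\alpha-\alpha=\mathcal O_n+O_P(a\psi^{-1/2})+o_P(n^{-1/2}). \tag{6}
$$

*Suppose also that $E(\rho'f_i\epsilon_{y,i})^2$ is bounded away from zero and $E|\rho'f_i\epsilon_{y,i}|^3$ is bounded.*

*(i) If $na^2=o(\psi)$, then $\sqrt n\,\hat V\hat\Omega^{-1/2}(\hat\alpha-\alpha)\xrightarrow{d}N(0,1)$.*

*(ii) Let $a$ and $s$ be arbitrary, let $p=O(n\psi)$, and let $\bar\sigma$ be a constant with $\|\Sigma_u\|\le\bar\sigma^2$. Put $\hat\sigma^2(\alpha_0)=n^{-1}\sum_i(y_i-d_i\alpha_0)^2$, and let $q_\tau$ be the $1-\tau/2$ standard normal quantile. The set*

$$
\Big\{\alpha_0:\ |\hat V(\hat\alpha-\alpha_0)|\le q_\tau\sqrt{\hat\Omega/n}+\bar\sigma\,\hat\sigma(\alpha_0)\|\bar\beta\|\Big\} \tag{7}
$$

*has asymptotic coverage at least $1-\tau$ and diameter $O_P(n^{-1/2}+\psi^{-1/2})$.*

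The set (7) adds a worst-case bias to the usual margin, in the spirit of Conley et al. (2012) and Armstrong and Kolesár (2021). Here the bias bound comes from the factor model.

Call an estimator *oracle equivalent* if its error is $\mathcal O_n+o_P(n^{-1/2})$ along every sequence of models in $\mathcal M_n$.

**Corollary 2.** *Let $p=o(n\psi^2)$. An oracle equivalent estimator exists if and only if $na^2=o(\psi)$. In particular, with strong factors ($\psi\asymp p$) and unrestricted invalidity ($a=s=M$), one exists if and only if $p/n\to\infty$.*

With $\psi\asymp p$ and $a\asymp p^{-1/2}$, the condition becomes $\sqrt n/p\to0$, the familiar requirement for PCA in Bai and Ng (2010). With valid instruments, Theorem 3 weakens the condition $p=o(n\psi)$ of Lee (2026) to $p=o(n\psi^2)$. That paper, on the other hand, allows $\psi$ to grow more slowly than any power of $n$ and treats many controls without normality.

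Finally, we ask how much of this robustness the ridgeless estimator has.

**Theorem 4.** *Let $\hat\alpha_{RL}$ be the two-fold sample-splitting ridgeless estimator of Lee (2026), and let $\gamma_n=2p/n$. In model (4), if $\liminf\gamma_n>1$ and $p=o(n\psi)$, then*

$$
\hat\alpha_{RL}-\alpha=\frac{1+o_P(1)}{1+\gamma_n}+O_P(n^{-1/2}).
$$

Overfitting therefore removes the bias from invalid instruments in this model, but only at rate $n/p$. Model (4) has $a=0$, so $\hat\alpha$ matches the oracle throughout this range when $\psi\ge n^\upsilon$.

## 4 Practical recommendations

### 4.1 Tuning the first stage

When exclusion is in doubt, a flexible first stage should not be chosen by predictive accuracy alone. In (4), the gain in fit beyond that of the factor comes entirely from the confounder. The algorithm first suppresses the idiosyncratic directions and then fits only $J$ coefficients. Without information on $g$, one can set $s=1$ in Step 2, which attains the rate for $s=M$.

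### 4.2 Reporting the norm of the first stage

The norm $\|\bar\beta\|$ measures the worst-case exposure of the estimate to invalid instruments. If the second term in (7) is small relative to the first, the usual confidence interval does not depend on the exclusion restriction for any observed instrument. The exogeneity of the factors must still be defended. A confounder that loads on many instruments enlarges $\|\Sigma_u\|$, and $\bar\sigma$ must be large enough to cover it.

## 5 Conclusion

This paper determines what can be learned in the factor IV model when only the factors are exogenous. We obtain the sharp identified set, the minimax rate, and the conditions for oracle inference. With strong factors and unrestricted invalidity, oracle inference is possible exactly when the instruments greatly outnumber the observations. The results are theoretical and concern independent observations. Serial dependence, optimal constants, and factor strengths that grow more slowly than any power of $n$ are not treated.

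## A Proofs for Section 3

The constants $c,C$ may change from line to line. Under Assumptions 1 to 3 they depend only on $(M,J,\upsilon)$, and $n$ is taken large. We drop the index $i$ inside expectations. TV and KL denote total variation distance and Kullback–Leibler divergence.

### A.1 Proof of Theorem 1

Necessity is (3). For sufficiency, let $\alpha_0$ satisfy (5). Let $\varepsilon$ be $y-d\alpha_0$ scaled to unit variance, and put $\bar g=E(z\varepsilon)$. Then

$$
A=\mathrm{Var}(z-\bar g\varepsilon)=\Sigma-\bar g\bar g'
$$

is positive definite. By (5), $B=\bar\sigma^2I-\bar g\bar g'$ is positive semidefinite. Hence $A=SS'$ and $B=SDS'$ for an invertible $S$ and a nonnegative diagonal $D$. Since $A-B=\Sigma-\bar\sigma^2I$, Sylvester's law of inertia shows that $\mathcal J=\{j:D_{jj}<1\}$ has exactly $J$ elements.

The vector $\zeta=S^{-1}(z-\bar g\varepsilon)$ has identity covariance and is uncorrelated with $\varepsilon$. Let $f$ consist of its coordinates in $\mathcal J$, let $\Lambda$ consist of the corresponding columns of $S$, and put $u=z-\Lambda f$ and $\rho=E(fd)$. Then (1)–(2) hold with $\alpha=\alpha_0$, and

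$$
\Sigma_u=\bar g\bar g'+S\,\mathrm{diag}(1\{j\notin\mathcal J\})\,S'\preceq\bar g\bar g'+SDS'=\bar\sigma^2I .
$$

If $\rho=0$, then $\pi=E(ud)$ and $\|\pi\|^2\le\bar\sigma^2E(d^2)$, contrary to assumption. □

### A.2 Technical lemmas

**Lemma A.1.** *Suppose Assumptions 1 to 3 hold, and let $\Psi^2=\psi^2+p/n$.*

*(i) The eigenvalues of $\Sigma$ on the range of $P$ lie in $[\psi/M,2M\psi]$, and the others are at most $M$. Also $\|h\|\le M$ and $\|(I-P)\pi\|\le M$. For $1\le k\le 2K$,*

$$
\pi'\Sigma^{k-1}\pi\asymp\psi^k,\qquad|g'\Sigma^{k-1}\pi|\le C(a\psi^{k-1/2}+s).
$$

*(ii) For $k\le K-2$, the error $\Delta_k=b_k-\Sigma^{k-1}\pi$ has mean zero, and*

$$
E(\Delta_k\Delta_k')\preceq Cn^{-1}\Psi^{2k-2}\Sigma,\qquad E(b_k'\Sigma b_k)\le C\Psi^{2k}.
$$

*Proof.* (i) The eigenvalue bounds are Weyl's inequalities, and the bound on $h$ follows as in (3). For a unit vector $b$ with $Pb=0$, we have $|b'\pi|^2\le b'\Sigma b\,E(d^2)\le M^2$. Since $\|\Lambda\rho\|\asymp\sqrt\psi$, it follows that $\|P\pi\|\asymp\sqrt\psi$. Splitting each quadratic form over the ranges of $P$ and $I-P$ gives the display.

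(ii) For any linear combination $\zeta$ as in Assumption 2, Cauchy–Schwarz gives

$$
E(\zeta^2zz')\preceq M\,E(\zeta^2)\,\Sigma. \tag{8}
$$

Put $\Delta_0=0$. Then $\Delta_k=\Sigma\Delta_{k-1}+\xi_k$, where $\xi_k$ has mean zero given the earlier folds. By (8), $E(\xi_1\xi_1')\preceq Cn^{-1}\Sigma$, and for $k\ge2$,

$$
E(\xi_k\xi_k')\preceq Cn^{-1}E(b_{k-1}'\Sigma b_{k-1})\,\Sigma .
$$

As $\|\Sigma\|\le C\Psi$, the two bounds at $k-1$ imply the first bound at $k$. Since $\mathrm{tr}(\Sigma^2)\le C(\psi^2+p)\le Cn\Psi^2$,

$$
E(b_k'\Sigma b_k)\le\pi'\Sigma^{2k-1}\pi+Cn^{-1}\Psi^{2k-2}\mathrm{tr}(\Sigma^2)\le C\Psi^{2k}.
$$

This completes the induction. □

The next two lemmas are the core of the lower bound. For $\Phi\in\mathbb R^{2\times m}$ and $\Gamma\in\mathbb R^{m\times m}$, let $\mathbb P_{n,p}(\Phi,\Gamma)$ be the law of the pair

$$
W=H\Phi'+U_0\in\mathbb R^{n\times2},\qquad Z=H\Gamma L'+U\in\mathbb R^{n\times p}. \tag{9}
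$$

Here $H\in\mathbb R^{n\times m}$, $L\in\mathbb R^{p\times m}$, $U_0$ and $U$ are independent standard Gaussian matrices. Write $V=I+\Phi\Phi'=T'T$, with $T$ upper triangular with positive diagonal, and define

$$
\mathcal A(\Phi)=(T')^{-1}\Phi,\qquad\mathcal B(\Phi)=(I+\Phi'\Phi)^{-1/2}.
$$

Then $\|\mathcal A(\Phi)\|\le\min\{1,\|\Phi\|\}$ and $\|\mathcal B(\Phi)\|\le1$.

Both maps are globally Lipschitz, with constants depending only on $m$. Indeed, $\mathcal A(\Phi)'$ is a block of the orthonormal factor in the QR decomposition $X=(I,\Phi)'=QT$. Differentiating gives $dQ=dX\,T^{-1}-QY$, where $Y$ is the upper triangular matrix with the same symmetric part as $Q'dX\,T^{-1}$, and $\|T^{-1}\|\le1$. The matrix $\mathcal B(\Phi)$ is a block of the function $(1+x^2)^{-1/2}$ applied to the symmetric matrix with off-diagonal blocks $\Phi,\Phi'$ and zero diagonal blocks. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm.

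We use the following reduction of the data. Write $W=Q\binom R0$, where $Q$ is an orthogonal matrix chosen as a function of $W$, and $R$ is $2\times2$ upper triangular with positive diagonal. Define $W_+\in\mathbb R^{p\times2}$ and $Z_+\in\mathbb R^{p\times(n-2)}$ by

$$
Z'Q=(W_+,Z_+).
$$

**Lemma A.2.** *Let $(W,Z)$ be as in (9), with $n\ge2$. Then $R=R^0T$, where $R^0$ is the triangular factor of an $n\times2$ standard Gaussian matrix. There is a $2\times m$ standard Gaussian matrix $G$, independent of $R^0$, such that given $(R^0,G)$, the pair $(W_+,Z_+)$ has law $\mathbb P_{p,n-2}(\Phi_+,\Gamma_+)$, where*

$$
\Phi_+=\{R^0\mathcal A(\Phi)+G\mathcal B(\Phi)\}\Gamma,\qquad\Gamma_+=\Gamma'\mathcal B(\Phi).
$$

*Proof.* The rows of $W$ are i.i.d. $N(0,V)$, which gives the first claim. Gaussian regression gives $H=WV^{-1}\Phi+\tilde H\mathcal B(\Phi)$, with $\tilde H$ standard Gaussian and independent of $W$. Write $Q'\tilde H=\binom G{H_2}$ and $Q'U=\binom{U_1}{U_2}$. By rotation invariance, $G,H_2,U_1,U_2,L$ are independent standard Gaussian matrices, independent of $W$. Since $RV^{-1}\Phi=R^0\mathcal A(\Phi)$, substitution gives

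$$
W_+=L\Phi_+'+U_1',\qquad Z_+=L\Gamma_+H_2'+U_2' . \qquad □
$$

For complex $x$, define the generating function

$$
\mathcal G(x)=I+\Phi(I-x\Gamma\Gamma')^{-1}\Phi'.
$$

**Lemma A.3.** *There are positive constants $C,C_0,\theta_0$, depending only on $m$, with $C_0\theta_0\le1/10$, such that the following holds. Let $n$ be even and $p\ge n$. Suppose that $\|\Phi^\pm\|\le2$ and $\|\Gamma^\pm\|^2\le\theta/\sqrt{np}$ for some $\theta\le\theta_0$. Then*

$$
\mathrm{TV}\big(\mathbb P_{n,p}(\Phi^+,\Gamma^+),\,\mathbb P_{n,p}(\Phi^-,\Gamma^-)\big)\le C\theta+C\sqrt n\sup_{|x|\le C_0\sqrt{np}}\|\mathcal G^+(x)-\mathcal G^-(x)\| .
$$

*Proof.* **Step 1: Reduction to $2\times2$ matrices.** Apply the reduction repeatedly until the second matrix has no columns. This produces $R_0,\dots,R_{n-1}$. The matrix factored at stage $t$ has $N_t=n-t$ rows for even $t$ and $N_t=p-t+1$ rows for odd $t$, so $N_t\ge2$.

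The matrices $R_t$ determine the orbit of the data under $(W,Z)\mapsto(O_1W,O_1ZO_2')$, for orthogonal $O_1,O_2$. This follows by induction, because any such transformation of $(W_+,Z_+)$ is induced by one of $(Q'W,Q'Z)$ that fixes $Q'W$. Both laws are invariant under this group. The data can therefore be simulated from $(R_t)$ by applying independent Haar rotations to a representative of the orbit. It suffices to compare the two laws of $(R_t)$.

**Step 2: Approximation by independent Wishart matrices.** Fix one of the two models. Lemma A.2 gives random states $(\Phi_t,\Gamma_t)$, started at $(\Phi,\Gamma)$ and driven by independent pairs $(R_t^0,G_t)$. Define deterministic states with the same starting point by

$$
\bar\Phi_{t+1}=\sqrt{N_t}\,\mathcal A(\bar\Phi_t)\bar\Gamma_t,\qquad\bar\Gamma_{t+1}=\bar\Gamma_t'\mathcal B(\bar\Phi_t).
$$

Put $V_t=I+\Phi_t\Phi_t'$ and $\bar V_t=I+\bar\Phi_t\bar\Phi_t'$. Let $\mathbb Q$ be the law under which the $R_t'R_t$ are independent Wishart matrices with $N_t$ degrees of freedom and scale $\bar V_t$.

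Let $\nu_t=n$ for even $t$ and $\nu_t=p$ for odd $t$, and put $\eta=\theta^{1/2}(np)^{-1/4}$. Then $\|\Gamma_t\|,\|\bar\Gamma_t\|\le\eta$ and $\nu_{t+1}^{1/4}\sqrt{N_t}\,\eta\le\theta^{1/2}\nu_t^{1/4}$. Hence

$$
\nu_t^{1/4}\|\bar\Phi_t\|\le2\theta^{t/2}n^{1/4}. \tag{10}
$$

Write $|X|_4=(E\|X\|^4)^{1/4}$, $e_t=\nu_t^{1/4}|\Phi_t-\bar\Phi_t|_4$ and $e^*=\max_te_t<\infty$. The Lipschitz property of $\mathcal B$ gives

$$
|\Gamma_t-\bar\Gamma_t|_4\le C\eta\sum_{l<t}|\Phi_l-\bar\Phi_l|_4\le C\eta\,t\,n^{-1/4}e^* .
$$

Next,

$$
\begin{aligned}
\Phi_{t+1}-\bar\Phi_{t+1}={}&\sqrt{N_t}\{\mathcal A(\Phi_t)-\mathcal A(\bar\Phi_t)\}\Gamma_t+\sqrt{N_t}\,\mathcal A(\bar\Phi_t)(\Gamma_t-\bar\Gamma_t)\\
&+\{(R_t^0-\sqrt{N_t}I)\mathcal A(\Phi_t)+G_t\mathcal B(\Phi_t)\}\Gamma_t .
\end{aligned}
$$

By Bartlett's decomposition, the nonzero entries of $R_t^0$ have laws $\chi_{N_t}$, $\chi_{N_t-1}$ and $N(0,1)$. Thus $|R_t^0-\sqrt{N_t}I|_4\le C$. For $\theta\le1/2$ we obtain

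$$
e_{t+1}\le C\theta^{1/2}e_t+C\,t\,\theta^{(t+1)/2}e^*+Cp^{1/4}\eta\le C\theta^{1/2}(e^*+n^{-1/4}).
$$

As $e_0=0$, it follows that $e^*\le C\theta^{1/2}n^{-1/4}$ when $\theta_0$ is small. Together with (10), this gives, for $t\ge1$,

$$
N_tE\|V_t-\bar V_t\|_F^2\le C(\theta^tn^{1/2}e_t^2+e_t^4)\le C(\theta^{t+1}+\theta^2/n).
$$

Also $V_0=\bar V_0$.

For $V,\bar V\succeq I$, bounding the divergence by its symmetrized version gives

$$
\mathrm{KL}\big(N(0,V)\,\|\,N(0,\bar V)\big)\le\tfrac12\mathrm{tr}\{(V-\bar V)\bar V^{-1}(V-\bar V)V^{-1}\}\le\tfrac12\|V-\bar V\|_F^2. \tag{11}
$$

The variables $(R_l^0,G_l)_{l<t}$ determine $R_0,\dots,R_{t-1}$ and $V_t$. Given them, $R_t$ is the triangular factor of $N_t$ independent $N(0,V_t)$ rows. The chain rule and convexity of KL now yield

$$
\mathrm{KL}\big(\text{law of }(R_t)\,\|\,\mathbb Q\big)\le\tfrac12\sum_{t=0}^{n-1}N_tE\|V_t-\bar V_t\|_F^2\le C\theta^2. \tag{12}
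$$

**Step 3: Comparison of the two Wishart sequences.** Let $\mathcal G_t$ be the generating function of $(\bar\Phi_t,\bar\Gamma_t)$, and write $\mathcal G_t(0)=\bar V_t=T_t'T_t$. We claim that

$$
\mathcal G_{t+1}(x)=I+\frac{N_t}x\{I-T_t\mathcal G_t(x)^{-1}T_t'\}. \tag{13}
$$

Drop bars and the index $t$, use a subscript $+$ for $t+1$, and write $\mathcal B=\mathcal B(\Phi)$. The Woodbury identity gives

$$
\begin{aligned}
\mathcal G(x)^{-1}&=I-\Phi\mathcal B(I-x\Gamma_+'\Gamma_+)^{-1}\mathcal B\Phi'\\
&=V^{-1}-x\,\Phi\mathcal B\Gamma_+'(I-x\Gamma_+\Gamma_+')^{-1}\Gamma_+\mathcal B\Phi' .
\end{aligned}
$$

Here $\Phi\mathcal B\Gamma_+'=V^{-1}\Phi\Gamma=T^{-1}\Phi_+/\sqrt{N_t}$. Multiplying by $T$ on the left and $T'$ on the right proves (13).

Consider the disc $|x|\le C_0\sqrt{np}$, where $C_0\theta\le1/10$. By (10), $\|\bar\Phi_t\|\le2$. Thus $I\preceq\bar V_t\preceq5I$ and $\|\mathcal G_t(x)-\bar V_t\|\le4/9$, so $\|\mathcal G_t(x)^{-1}\|\le2$. The Cholesky factor is Lipschitz on $\{V:I\preceq V\preceq5I\}$. The expressions in braces in (13) for the two models therefore differ by at most $C_1\sup\|\mathcal G_t^+-\mathcal G_t^-\|$. The supremum is over the disc, and $C_1$ is an absolute constant.

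Let $D_t=\sqrt{\nu_t}\sup\|\mathcal G_t^+-\mathcal G_t^-\|$. By the maximum principle, the supremum at stage $t+1$ is attained on the boundary. Since $N_t\le\nu_t$ and $\nu_t\nu_{t+1}=np$, (13) gives $D_{t+1}\le(C_1/C_0)D_t$. Take $C_0=2C_1$ and then $\theta_0\le1/(10C_0)$. By (11),

$$
\mathrm{KL}(\mathbb Q^+\|\mathbb Q^-)\le\sum_tD_t^2\le2D_0^2 .
$$

Combining this with (12), Pinsker's inequality and the triangle inequality proves the lemma. □

### A.3 Proof of Theorem 2

Put $\theta=\psi\sqrt{n/p}$, so that

$$
r_k(\psi)=s\psi^{-k}+n^{-1/2}\theta^{-k}. \tag{14}
$$

#### A.3.1 Upper bound

For $\zeta\in\{d,\epsilon_y\}$, let $\hat m_k^\zeta=N^{-1}\sum_{i\in I_K}b_k'z_i\zeta_i$ and $\mu_\zeta=E(z\zeta)$. Then $E\hat m_k^\zeta=\mu_\zeta'\Sigma^{k-1}\pi$. Conditioning on $b_k$ and using (8), Lemma A.1 and $\mu_\zeta'\Sigma\mu_\zeta\le C\psi^2$, we get

$$
\mathrm{Var}(\hat m_k^\zeta)\le Cn^{-1}E(b_k'\Sigma b_k)+\mu_\zeta'E(\Delta_k\Delta_k')\mu_\zeta\le C\Psi^{2k}/n .
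$$

Let $\mathcal E_k$ be the event that $\hat m_k^d$ is within a factor of two of its mean. By Markov's inequality, its complement has probability at most

$$
Cn^{-1/2}(\Psi/\psi)^k\le Cn^{-1/2}(1+\theta^{-k}).
$$

On $\mathcal E_k$ we have $|\hat\alpha_k-\alpha|\le C\psi^{-k}|\hat m_k^{\epsilon_y}|$. Lemma A.1(i) now gives

$$
E\min\{1,|\hat\alpha_k-\alpha|\}\le C\{n^{-1/2}+a\psi^{-1/2}+r_k(\psi)\}. \tag{15}
$$

On $\mathcal E_1$ we have $\hat\psi\asymp\psi$. Hence $\hat k$ lies in the deterministic set of indices $k\le\bar k$ with $r_k(\psi)\le C\min_lr_l(\psi)$. Sum (15) over this set. Since $\theta^{-1}\le1+\theta^{-k}$ for every $k\ge1$, the complement of $\mathcal E_1$ has probability at most $C\{n^{-1/2}+\min_kr_k(\psi)\}$. This proves the upper bound.

#### A.3.2 Lower bound

It suffices to obtain each of the three terms in $\mathcal R_n$, truncated at one.

**The sampling term.** Let $v=p^{-1/2}(1,\dots,1)'$. With independent standard Gaussian $f,e_y,e_d,u$, take

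$$
z=\sqrt\psi\,vf+u,\qquad d=f+e_d,\qquad y=d\alpha+e_y. \tag{16}
$$

This model lies in $\mathcal M_n$. The divergence between the samples at $\alpha=0$ and $\alpha=n^{-1/2}/2$ is $1/4$. Le Cam's two-point argument gives the bound $cn^{-1/2}$.

**The identification term.** Take (16) with $\alpha=0$. Let $\tan\varphi=\min\{a,1\}/\sqrt\psi$ and $f^*=f\cos\varphi+e_y\sin\varphi$. The same observed variables satisfy (1)–(2) with factor $f^*$ and

$$
\alpha^*=\tan\varphi,\qquad\rho^*=\cos\varphi,\qquad\Lambda^*=\sqrt\psi\cos\varphi\;v,\qquad\Sigma_u^*=I+\psi\sin^2\!\varphi\;vv' .
$$

Here $g^*=-\min\{a,1\}v$, $\|\Sigma_u^*\|\le2$ and $E(y-d\alpha^*)^2\le3$. Both structures lie in $\mathcal M_n$ and generate the same data. This gives the bound $ca\psi^{-1/2}$.

**The remaining term.** Choose $\theta_0\le1$ so that Lemma A.3 applies for all $m\le\bar k+1$ and its term $C\theta_0$ is at most $1/4$. If $\theta>\theta_0$, then $r_{\bar k}(\psi)\le Cn^{-1/2}$ and nothing remains to prove. Assume $\theta\le\theta_0$, so that $p/n\ge\psi^2$. We may take $n$ even, since an extra observation cannot increase the minimax risk and changes only constants.

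*Step 1: Choice of order.* Let $k$ be the largest positive integer with $(p/n)^k\le ns^2$, or $k=0$ if there is none. In either case,

$$
\psi^{2k}\le M^2n,
$$

so $k\le\bar k-1$ for large $n$. For a small constant $c_0$, set

$$
\delta=\begin{cases}c_0\min\{1,\ n^{-1/2}\theta^{-1}\},&k=0,\\ c_0\min\{s\psi^{-k},\ n^{-1/2}\theta^{-k-1}\},&k\ge1.\end{cases}
$$

The choice of $k$ gives $r_{k+1}(\psi)\le2n^{-1/2}\theta^{-k-1}$. If $k\ge1$, it also gives $r_k(\psi)\le2s\psi^{-k}$. It is therefore enough to prove the lower bound $c\delta$.

*Step 2: Two close mixtures.* Let $\lambda_0=\psi$ and $\lambda_j=(j-1)/(k+1)$ for $j=1,\dots,k+1$. Let $\ell_j$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_{k+1}$. Put $w_0=1$ and $w_j=-\ell_j(\psi)$. Then $|w_j|\le C\psi^k$, and

$$
\sum_{j=0}^{k+1}w_j\lambda_j^l=0\quad(0\le l\le k),\qquad\Big|\sum_{j=0}^{k+1}w_j\lambda_j^l\Big|\le C\psi^l\quad(l>k). \tag{17}
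$$

With $m=k+2$ and $\kappa=(k+1)^{-1/2}$, define

$$
\phi_d=(1,\kappa,\dots,\kappa)',\qquad\phi_y=\delta\,(1,w_1/\kappa,\dots,w_{k+1}/\kappa)',\qquad\Gamma=\mathrm{diag}\big(\sqrt{\lambda_j/p}\big).
$$

Let $\Phi^\pm$ have rows $\pm\phi_y'$ and $\phi_d'$. Put $\mathbb P^\pm=\mathbb P_{n,p}(\Phi^\pm,\Gamma)$, reading the rows of $W$ as $(y_i,d_i)$.

Since $\|\phi_y\|\le C\delta\psi^k\le Cc_0$, we have $\|\Phi^\pm\|\le2$ for small $c_0$. Also $\|\Gamma\|^2=\theta/\sqrt{np}$. The matrix $\mathcal G^+(x)-\mathcal G^-(x)$ has zero diagonal, and its off-diagonal entries equal

$$
2\delta\sum_{l\ge0}(x/p)^l\sum_jw_j\lambda_j^l .
$$

On the disc in Lemma A.3, $|x|\psi/p\le C_0\theta\le1/10$. By (17), this entry is at most $C\delta\theta^{k+1}\le Cc_0n^{-1/2}$ in modulus. Thus $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le1/2$ for small $c_0$.

*Step 3: The mixtures concentrate on $\mathcal M_n$.* Given $L$, the observations are i.i.d. Gaussian. Let $S=\Gamma L'L\Gamma$. Since $L'L/p=I+O_P(p^{-1/2})$, the eigenvalues of $S$ are $\lambda_j(1+o_P(1))$. Moreover $\|S-\mathrm{diag}(\lambda_j)\|=O_P(\psi p^{-1/2})$, and the leading eigenvalue of $\mathrm{diag}(\lambda_j)$ is separated by at least $\psi-1$. By the Davis–Kahan theorem, the leading unit eigenvector $q$ of $S$ can be chosen so that

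$$
q=(1,0,\dots,0)'+O_P(p^{-1/2}).
$$

Writing $H_i'$ and $U_i'$ for the rows of $H$ and $U$, define

$$
f_i=q'H_i,\quad\Lambda=L\Gamma q,\quad u_i=L\Gamma(I-qq')H_i+U_i,\quad\rho=\phi_d'q,\quad\alpha^\pm=\pm\phi_y'q/\rho .
$$

Then (1)–(2) hold. We have $\Lambda'\Lambda=\psi(1+o_P(1))$, $\rho=1+o_P(1)$ and $E(d^2)=3$. Since $\psi^k/\sqrt p\le M/\psi\to0$, we also have $\alpha^\pm=\pm\delta(1+o_P(1))$.

The quantity $\|L\Gamma(I-qq')\|^2$ is the second eigenvalue of $S$. It is at most one with probability tending to one, and it is zero if $k=0$. On that event $\|\Sigma_u\|\le2$.

The invalidity vector is $g=L\Gamma\xi$, where $\xi=\pm\phi_y-\alpha^\pm\phi_d$ is orthogonal to $q$. Hence $\Lambda'g=q'S\xi=0$. As $\Lambda$ is the leading eigenvector of $\Sigma=I+L\Gamma^2L'$, this means $Pg=0$. If $k=0$, then $g=0$. If $k\ge1$, then $\|g\|\le\|\xi\|\le C\delta\psi^k\le s$ for small $c_0$. Finally, $E(\epsilon_y^2)=\|\xi\|^2+1+(\alpha^\pm)^2\le4$.

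These bounds are uniform in $(p,\psi,a,s)$. For large $n$, there is thus an event for $L$, of probability at least $0.9$, on which both models lie in $\mathcal M_n$ and $\alpha^+=-\alpha^-\ge\delta/2$.

*Step 4: Conclusion.* For any estimator, Step 2 gives

$$
\mathbb P^+(\check\alpha\le0)+\mathbb P^-(\check\alpha>0)\ge1/2 .
$$

One of these probabilities is at least $1/4$. By Step 3, some member of $\mathcal M_n$ has $|\check\alpha-\alpha|\ge\delta/2$ with probability at least $0.15$. □

#### A.3.3 Proof of Corollary 1

Use (14), and note that $n^{-1/2}\theta^{-1}=\sqrt p/(n\psi)$. Since $\theta^{-1}\le1+\theta^{-k}$,

$$
\frac{\sqrt p}{n\psi}-n^{-1/2}\le\min_kr_k(\psi)\le\frac{\sqrt p}{n\psi}+\frac M\psi .
$$

This gives (i) and (iii). Since $\psi^{-\bar k}=o(n^{-1/2})$, we have $\min_kr_k(\psi)=O(n^{-1/2})$ exactly when $\theta^{-1}=O(1)$, which gives (ii).

In (iv), $k\le1/(2\upsilon)<\bar k$ and $\theta\le1$. The first term of $r_l(\psi)$ in (14) decreases in $l$ and dominates for $l\le k$. The second is nondecreasing, is at least $n^{-1/2}$, and dominates for $l\ge k+1$. The minimum is therefore attained, up to a factor of two, at $k$ or $k+1$. □

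### A.4 Proof of Theorem 3

**Step 1: The iterates.** Now $\Psi\asymp\psi$. Put $\varepsilon_n^2=1/n+p/(n\psi^2)\to0$ and fix one ordering of the folds. The vector $\hat\beta$ is unchanged if the $b_k$ are rescaled. We may therefore write $\hat\beta=B\hat\omega$, where $B$ has columns $\psi^{-k}b_k$ for $\bar k\le k<\bar k+J$.

By Lemma A.1, each column $\Delta$ of $B-EB$ satisfies $E(\Delta\Delta')\preceq C\Sigma/(n\psi^2)$. Combining this with the formula for $EB$ gives

$$
\begin{gathered}
\|\Sigma^{1/2}(B-EB)\|=O_P(\varepsilon_n),\qquad\|B\|^2=O_P\big(\psi^{-1}+p/(n\psi^2)\big),\\
\|h'B\|=O_P(\psi^{-1/2}),\qquad\|g'(I-P)B\|=O_P(\psi^{-\bar k}+n^{-1/2}\psi^{-1}).
\end{gathered}\tag{18}
$$

The diagonal entries of $B'\Sigma B$ lie in $[c,C]$ with probability tending to one.

**Step 2: A good combination exists.** Let $\mathcal L(\omega)=E\{(z'B\omega-\rho'f)^2\mid B\}$ for an independent observation. The leading eigenvalues of $\Sigma/\psi$ take at most $J$ distinct values, all in $[1/M,2M]$. Interpolate $t^{-\bar k}$ at these values by a polynomial of degree less than $J$. Newton's divided-difference formula shows that its coefficient vector $\omega^*$ is bounded. By construction,

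$$
(EB)\omega^*=\beta^*+\beta^\perp,\qquad\beta^*=\Sigma^+P\pi,\qquad P\beta^\perp=0,\qquad\|\beta^\perp\|\le C\psi^{-\bar k},
$$

where $\Sigma^+$ is the pseudoinverse.

The variable $z'\beta^*$ is the $L^2$ projection of $d$ on the span of the coordinates of $Pz$. The variable $\rho'f$ is its projection on the span of $f$. A unit-variance element $b'z$ of the first space, with $b=Pb$, has $\|b\|^2\le M/\psi$. It thus lies within $M\psi^{-1/2}$ of $b'\Lambda f$ in $L^2$. The two spaces have the same dimension, so their projections differ by at most $M\psi^{-1/2}$ in operator norm. It follows that $\mathcal L(\omega^*)=O_P(\varepsilon_n^2+\psi^{-1})$.

**Step 3: The fitted combination is good.** Given $B$, the vector $(d,z'B)$ has fixed dimension and fourth moments of order $O_P(1)$. Uniformly in $\omega$,

$$
\frac1N\sum_{i\in I_{K-1}}(d_i-z_i'B\omega)^2=\mathcal L(\omega)+E(\epsilon_d^2)-2h'B\omega+O_P(n^{-1/2})(1+\|\omega\|^2).
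$$

By (18), the last two terms are $o_P(1/\log n)(1+\|\omega\|^2)$. The penalty, divided by $N$, lies between $c\|\omega\|^2/\log n$ and $C\|\omega\|^2/\log n$ with probability tending to one. Comparing the criterion at $\hat\omega$ and $\omega^*$ gives

$$
\mathcal L(\hat\omega)=o_P(1),\qquad\|\hat\omega\|^2=O_P(1+\varepsilon_n^2\log n). \tag{19}
$$

In particular $\hat\beta'\Sigma\hat\beta=O_P(1)$, so $\|P\hat\beta\|=O_P(\psi^{-1/2})$. Using (18), (19) and $\upsilon\bar k>1/2$,

$$
g'\hat\beta=g'P\hat\beta+g'(I-P)B\hat\omega=O_P(a\psi^{-1/2})+o_P(n^{-1/2}). \tag{20}
$$

**Step 4: Expansion.** Given the other folds, the variables $(\hat d_i-\rho'f_i)\epsilon_{y,i}$, $i\in I_K$, are i.i.d. Their mean is $g'\hat\beta$ and their second moment is at most $M^2\mathcal L(\hat\omega)$. Averaging over the $K$ orderings gives

$$
\hat V(\hat\alpha-\alpha)=\frac1n\sum_i\rho'f_i\epsilon_{y,i}+g'\bar\beta+o_P(n^{-1/2}). \tag{21}
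$$

Similarly $\hat V=\|\rho\|^2+o_P(1)$. Together with (20), this proves (6).

By the triangle inequality, $\hat\Omega^{1/2}$ differs from $\{n^{-1}\sum_i(\rho'f_i\epsilon_{y,i})^2\}^{1/2}$ by at most

$$
\Big\{\frac1n\sum_i(\hat d_i-\rho'f_i)^2\epsilon_{y,i}^2\Big\}^{1/2}+|\hat\alpha-\alpha|\Big\{\frac1n\sum_i\hat d_i^2d_i^2\Big\}^{1/2}=o_P(1).
$$

The third-moment condition then gives $\hat\Omega=E(\rho'f\epsilon_y)^2+o_P(1)$. It also gives Lyapunov's condition for the sum in (21). This proves (i).

**Step 5: The confidence set.** If $p=O(n\psi)$, then (18) and (19) give $\|\bar\beta\|=O_P(\psi^{-1/2})$. Also $\hat\sigma(\alpha)=\{E(\epsilon_y^2)\}^{1/2}+O_P(n^{-1/2})$. By (3),

$$
|g'\bar\beta|\le\bar\sigma\,\hat\sigma(\alpha)\|\bar\beta\|+o_P(n^{-1/2}).
$$

Coverage follows from (21) and the central limit theorem. For the diameter, insert $\hat\sigma(\alpha_0)\le\hat\sigma(\hat\alpha)+|\alpha_0-\hat\alpha|\,(n^{-1}\sum_id_i^2)^{1/2}$ in (7) and solve for $|\alpha_0-\hat\alpha|$. □

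*Proof of Corollary 2.* Sufficiency is (6). For necessity, take the two structures used for the identification term in Section A.3.2. They have the same data distribution, and $\sqrt n\,\mathcal O_n\xrightarrow{d}N(0,1)$ under each. For an oracle equivalent $\check\alpha$, both $\sqrt n\,\check\alpha$ and $\sqrt n(\check\alpha-\alpha^*)$ must then converge to $N(0,1)$. Thus $\sqrt n\,\alpha^*\to0$, which is $na^2=o(\psi)$. □

### A.5 Proof of Theorem 4

The estimator is invariant to rotations of the instruments, so let $v_1,v_2$ be the first two coordinate vectors. Put $N=n/2$. On the training half, let $D$ be the vector of treatments and write $Z=(Z_a,Z_b)$, where $Z_a$ contains the first two columns. The matrix $A=(Z_bZ_b')^{-1}$ is inverse Wishart and independent of $(Z_a,D)$. By the Woodbury identity, the first two coordinates of the ridgeless coefficient $\hat\beta=Z'(ZZ')^{-1}D$ are

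$$
\hat\beta_a=(I+Z_a'AZ_a)^{-1}Z_a'AD .
$$

Each diagonal entry of $A$ has law $1/\chi^2_{p-N-1}$, so $\mathrm{tr}(A)=(1+o_P(1))/(\gamma_n-1)$. The smallest singular value of $Z_b$ is at least $\sqrt{p-2}-\sqrt N-O_P(1)$. Hence $\|A\|=O_P(1/p)$ and $\|A\|_F/\mathrm{tr}(A)=O_P(n^{-1/2})$.

Let $S=\mathrm{diag}(\sqrt{1+\psi},1)$. Chebyshev's inequality for Gaussian quadratic forms, given $A$, yields

$$
S\hat\beta_a=\big\{I+S^{-2}/\mathrm{tr}(A)+O_P(n^{-1/2})\big\}^{-1}\big\{(1,1)'+o_P(1)\big\}.
$$

Since $\gamma_n=o(\psi)$, the diagonal entries of $I+S^{-2}/\mathrm{tr}(A)$ are $1+o_P(1)$ and $\gamma_n(1+o_P(1))$. Factoring out this diagonal matrix shows that $\sqrt\psi\,\hat\beta_1\xrightarrow{p}1$ and $\gamma_n\hat\beta_2\xrightarrow{p}1$. Moreover $\|\hat\beta\|^2\le D'AD=O_P(1)$, so $\hat\beta'\Sigma\hat\beta=\psi\hat\beta_1^2+\|\hat\beta\|^2=O_P(1)$.

On the other half of the sample, it follows that

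$$
\frac1N\sum_i\hat\beta'z_i\epsilon_{y,i}=\hat\beta_2+O_P(n^{-1/2}),\qquad\frac1N\sum_i\hat\beta'z_id_i=\sqrt\psi\,\hat\beta_1+\hat\beta_2+O_P(n^{-1/2}).
$$

The ratio is $(1+o_P(1))/(1+\gamma_n)+O_P(n^{-1/2})$. Averaging over the two halves proves the theorem. □
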